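\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}

\begin{document}

\title{An Elementary Proof of Support Detection From Partially Coherent Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partially coherent matching pursuit estimates a sparse millimeter wave channel from several packets, each carrying an unknown phase offset. Yi, Myers, and Joseph showed that its first iteration selects a true support element with high probability, provided the average coherence is small and the strongest channel coefficient dominates the noise. This paper gives a short, self-contained proof of that guarantee with the same condition and the same probability. We view the detection score as an estimate of the channel magnitudes and bound its error once, on and off the support together. \v{S}id\'ak's correlation inequality, on which the original proof rests, is not needed. The argument also covers complex measurement matrices under complex noise, and noise that is dependent across packets. For independent packets, the same estimate yields an exponentially smaller error probability.
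\end{abstract}

\section{Introduction}
A millimeter wave (mmWave) channel has few significant coefficients in the angle domain, so compressed sensing (CS) can recover it from a short training phase. When training spans several packets, oscillator phase noise rotates each packet by a different unknown angle. Such measurements are called \emph{partially coherent}~\cite{hu}. Yi, Myers, and Joseph~\cite{yi} designed partially coherent matching pursuit (PC-MP) for this setting. Their theoretical result, \cite[Proposition~1]{yi}, bounds the probability that the first index chosen by PC-MP is correct. Our aim is to prove this result with as little machinery as possible.

The guarantee belongs to a line of coherence-based results for greedy algorithms. Its factor $2K-1$, where $K$ is the sparsity level, comes from the analysis of orthogonal matching pursuit (OMP) without noise~\cite{tropp} and with bounded noise~\cite{donoho}; see~\cite{wang} for another proof in the noiseless case. Ben-Haim, Eldar, and Elad~\cite{benhaim} treated Gaussian noise using \v{S}id\'ak's inequality~\cite{sidak}, and~\cite{yi} carried their argument over to several packets. That is the only earlier proof of the PC-MP guarantee known to us. A sum of absolute correlations is also the selection rule of simultaneous OMP~\cite{somp}. For that algorithm, with a common measurement matrix, Determe \emph{et al.}~\cite{determe} compared one correct column with all incorrect ones and obtained exponentially small error probabilities from Gaussian concentration.

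We derive the guarantee of~\cite{yi} from one observation: at every index, the PC-MP score equals the magnitude of the channel coefficient, up to leakage from the other coefficients and noise. A wrong selection then forces one noise correlation to be large, and a union bound gives exactly the stated probability. The tools are classical. Counting leakage terms is taken from~\cite{tropp,donoho,benhaim,yi}, and a union bound on noise correlations is the usual device in, for example, the analysis of the Dantzig selector~\cite{candes}. Our contribution is the shorter proof, together with the extensions that it makes immediate.

\section{Channel Model and Packet Structure}
\label{sec:model}
Let $\mathbf{x}\in\mathbb{C}^N$ be the angle-domain channel of a transmitter with $N\geq2$ antennas. Its support $\Lambda$ has $K\geq1$ elements, and $|x_{\max}|=\max_k|x_k|$. In each of $P$ packets, the receiver obtains $M$ measurements
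\begin{equation}
\label{eq:model}
\mathbf{y}_p=e^{\mathsf{j}\phi_p}\mathbf{A}_p\mathbf{x}+\mathbf{w}_p,\qquad p=1,\ldots,P,
\end{equation}
where the phases $\phi_p$ are arbitrary. The $M\times N$ CS matrix $\mathbf{A}_p$ has unit-norm columns $\mathbf{a}_{p,1},\ldots,\mathbf{a}_{p,N}$. Writing $\ast$ for the conjugate transpose, its coherence and the average coherence are
\begin{equation}
\mu_p=\max_{k\neq\ell}|\mathbf{a}_{p,k}^{\ast}\mathbf{a}_{p,\ell}|,
\qquad
\bar\mu=\frac1P\sum_{p=1}^P\mu_p .
\end{equation}

The noise in each packet is white Gaussian with variance $\sigma^2>0$. We allow both of the usual meanings of this assumption:
\begin{itemize}
\item \emph{Real noise:} $\mathbf{w}_p\sim\mathcal{N}(\mathbf{0},\sigma^2\mathbf{I})$, and $\mathbf{A}_p$ is real.
\item \emph{Complex noise:} $\mathbf{w}_p\sim\mathcal{CN}(\mathbf{0},\sigma^2\mathbf{I})$ is circularly symmetric, and $\mathbf{A}_p$ is real or complex.
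\end{itemize}
The proposition in~\cite{yi} assumes real matrices, and its proof uses the real Gaussian tail. Unless stated otherwise, we do not require $\mathbf{w}_1,\ldots,\mathbf{w}_P$ to be independent.

\section{Support Detection Guarantee}
We recall the selection rule and then state the result.

\subsection{First Iteration of PC-MP}
PC-MP starts with an empty support and with residuals equal to the measurements. Its first selection is
\begin{equation}
\label{eq:rule}
\hat{k}_1\in\underset{1\leq k\leq N}{\operatorname{arg\,max}}\;S_k,
\qquad
S_k=\frac1P\sum_{p=1}^P|\mathbf{a}_{p,k}^{\ast}\mathbf{y}_p|,
\end{equation}
with ties broken arbitrarily. The factor $1/P$ does not affect the choice. We include it so that the score $S_k$ is an estimate of $|x_k|$.

\subsection{Coherence-Based Guarantee}
Define the detection margin
\begin{equation}
\Delta=|x_{\max}|\bigl(1-(2K-1)\bar\mu\bigr).
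\end{equation}
For real matrices, the following is \cite[Proposition~1]{yi}.

\begin{prop}
\label{prop:main}
In the model of Section~\ref{sec:model}, let $\beta>0$ and suppose that
\begin{equation}
\label{eq:condition}
\Delta>2\sigma\sqrt{2(1+\beta)\log(NP)}.
\end{equation}
Then $\Pr\{\hat{k}_1\in\Lambda\}>1-\varepsilon$, where
\begin{equation}
\label{eq:eps}
\varepsilon=\frac{1}{N^\beta P^\beta\sqrt{\pi(1+\beta)\log(NP)}}.
\end{equation}
\end{prop}
\begin{proof}
The complete argument is in Appendix~A.
\end{proof}

The margin has a direct interpretation. For a zero coefficient to outscore the strongest one, their two estimation errors must add up to at least $|x_{\max}|$. The zero coefficient receives leakage from $K$ others and the strongest from $K-1$ others. What remains after these $2K-1$ contributions is $\Delta$, and the noise has to supply it.

\section{Comparison With the Earlier Proof}
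\subsection{Benchmark Argument}
The proof in~\cite{yi} starts from the event that all $NP$ noise correlations are small. \v{S}id\'ak's inequality states that, for centered and jointly Gaussian real variables,
\begin{equation*}
\Pr\{|g_r|\leq c_r\text{ for all }r\}\geq\prod_r\Pr\{|g_r|\leq c_r\}.
\end{equation*}
With a scalar tail bound $q$, it gives this event probability at least $(1-q)^{NP}$, which Bernoulli's inequality reduces to $1-NPq$. On the event, one chain of inequalities bounds the largest score outside $\Lambda$ from above. A second chain bounds the largest score inside $\Lambda$ from below, and the two bounds are compared.

\subsection{Results and Discussion}
Our proof is simpler in both parts. On the probabilistic side, $1-NPq$ is already the union bound, so Bernoulli's inequality discards all that \v{S}id\'ak's inequality gains. We drop both. This removes the only non-elementary theorem from the proof, along with any need to know the joint law of the noise. On the deterministic side, the single two-sided estimate~\eqref{eq:key} replaces both chains, and no maximum over $\Lambda$ or its complement is estimated. What is left is the triangle inequality, a union bound, and a one-line integral.

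The estimate~\eqref{eq:key} also keeps the noise as an average over packets rather than a maximum. This gives the following sharper bound, which is not needed for Proposition~\ref{prop:main}. Put
\begin{equation}
\label{eq:q}
q(u)=\sqrt{\frac2\pi}\,\frac{e^{-u^2/2}}{u},\qquad u>0.
\end{equation}

\begin{prop}
\label{prop:exp}
In the model of Section~\ref{sec:model}, suppose that $\mathbf{w}_1,\ldots,\mathbf{w}_P$ are independent and $\Delta>0$. Let $d=1$ for real noise and $d=2$ for complex noise. Then
\begin{equation}
\label{eq:exp}
\Pr\{\hat{k}_1\notin\Lambda\}<N\,2^{dP-1}\,q\!\left(\frac{\sqrt{P}\,\Delta}{2\sigma}\right).
\end{equation}
\end{prop}
\begin{proof}
This is shown in Appendix~B.
\end{proof}

For real noise, under~\eqref{eq:condition}, the bound~\eqref{eq:exp} is less than
\begin{equation*}
\varepsilon\,P^{-3/2}\left(\frac{2}{(NP)^{1+\beta}}\right)^{P-1}.
\end{equation*}
Moreover, for fixed $N$ and a fixed margin $\Delta>\sigma\sqrt{8d\log2}$, it tends to zero exponentially in $P$. Additional packets therefore improve the guarantee, although~\eqref{eq:condition} becomes more demanding as $P$ grows. This agrees with the behavior of simultaneous OMP found in~\cite{determe}.

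\section{Conclusions and Future Work}
We proved the first-iteration guarantee for PC-MP, with its original constants, from one error estimate for the score and a union bound. The proof also applies to complex matrices under complex noise and to dependent packets. Like the result in~\cite{yi}, ours concerns only the first selected index. Later iterations involve estimated phases, and controlling their errors is the natural next step toward a guarantee for the whole support.

\section*{Appendix A: Proof of Proposition~\ref{prop:main}}
Let $g_{p,k}=\mathbf{a}_{p,k}^{\ast}\mathbf{w}_p$ and $Z_k=\frac1P\sum_{p}|g_{p,k}|$. Since the columns have unit norm, \eqref{eq:model} gives
\begin{equation*}
\mathbf{a}_{p,k}^{\ast}\mathbf{y}_p-e^{\mathsf{j}\phi_p}x_k
=e^{\mathsf{j}\phi_p}\!\!\sum_{\ell\in\Lambda\setminus\{k\}}\!\!\mathbf{a}_{p,k}^{\ast}\mathbf{a}_{p,\ell}\,x_\ell+g_{p,k}.
\end{equation*}
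Applying $\bigl||a|-|b|\bigr|\leq|a-b|$ and averaging over $p$, we get, for every $k$,
\begin{equation}
\label{eq:key}
\bigl|S_k-|x_k|\bigr|\leq|\Lambda\setminus\{k\}|\,\bar\mu\,|x_{\max}|+Z_k .
\end{equation}
Fix $i$ with $|x_i|=|x_{\max}|$. If PC-MP selects some $k\notin\Lambda$, then $x_k=0$ and $S_k\geq S_i$, so~\eqref{eq:key} yields
\begin{align}
|x_{\max}|&\leq\bigl(|x_i|-S_i\bigr)+\bigl(S_k-|x_k|\bigr)\nonumber\\
&\leq(2K-1)\bar\mu\,|x_{\max}|+Z_i+Z_k .
\label{eq:error}
\end{align}
With $t=\sqrt{2(1+\beta)\log(NP)}$, this and~\eqref{eq:condition} give $Z_i+Z_k\geq\Delta>2\sigma t$. Hence one of the $NP$ numbers $|g_{p,\ell}|$ exceeds $\sigma t$, and
\begin{equation*}
\Pr\{\hat{k}_1\notin\Lambda\}\leq\sum_{p,\ell}\Pr\{|g_{p,\ell}|\geq\sigma t\}<NP\,q(t)=\varepsilon .
\end{equation*}

The strict inequality is the standard scalar tail bound, which we verify for every $u>0$. For real noise, $g=g_{p,\ell}$ is $\mathcal{N}(0,\sigma^2)$, and inserting the factor $v/u>1$ in the tail integral gives
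\begin{equation}
\label{eq:tail}
\Pr\{|g|\geq\sigma u\}<\sqrt{\frac2\pi}\int_u^\infty\frac{v}{u}\,e^{-v^2/2}\,dv=q(u).
\end{equation}
For complex noise, $g$ is $\mathcal{CN}(0,\sigma^2)$ and this probability equals $e^{-u^2}$. That is also less than $q(u)$, because $ue^{-u^2/2}\leq e^{-1/2}<\sqrt{2/\pi}$. \hfill$\square$

\section*{Appendix B: Proof of Proposition~\ref{prop:exp}}
Inequality~\eqref{eq:error} does not use~\eqref{eq:condition}, and it shows that a wrong selection forces $Z_k\geq\Delta/2$ for some $k$. Fix $k$. Let $\xi_1,\ldots,\xi_{dP}$ be the variables $g_{1,k},\ldots,g_{P,k}$ if $d=1$, and their real and imaginary parts if $d=2$. They are independent $\mathcal{N}(0,\sigma^2/d)$ variables, and
\begin{equation*}
Z_k\leq\frac1P\sum_{r=1}^{dP}|\xi_r|
=\max_{\substack{\mathbf{s}\in\{\pm1\}^{dP}\\ s_1=1}}\left|\frac1P\sum_{r=1}^{dP}s_r\xi_r\right| .
\end{equation*}
For each $\mathbf{s}$, the quantity inside the last modulus is $\mathcal{N}(0,\sigma^2/P)$. By~\eqref{eq:tail}, with $\sigma/\sqrt{P}$ in place of $\sigma$, its modulus reaches $\Delta/2$ with probability less than $q\bigl(\sqrt{P}\Delta/(2\sigma)\bigr)$. Summing over the $N2^{dP-1}$ pairs $(k,\mathbf{s})$ proves~\eqref{eq:exp}. \hfill$\square$

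\end{document}
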